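\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\DD}{\mathsf{D}}
\newcommand{\CC}{\mathsf{C}_{\mathrm{PPC}}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\col}{\mathbf{g}}
\newcommand{\cor}{\operatorname{cor}}

\begin{document}
\title{On the Necessity of Lagrange Encoding for Private Polynomial Computation From Reed--Solomon Coded Databases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In private polynomial computation (PPC), $f$ messages are stored on $n$ noncolluding databases with an $[n,k]$ linear code, and a user evaluates a secret polynomial of degree at most $g$ on them. For $g=1$ the choice of generator matrix is irrelevant, whereas known schemes for $g\ge2$ rely on systematic or Lagrange encoding. We ask whether this is necessary. We fix the field, the encoder, and $g\ge2$, take all polynomials of degree at most $g$ as candidates, and let $f$ grow. For Reed--Solomon codes over any finite field, we prove that the zero-error PPC capacity is bounded away from zero if and only if $n\ge g(k-1)+2$ and the encoder is a Lagrange encoder, up to scaling and allowing the point at infinity. If the encoder is not of this form, the capacity is $\Theta(1/f)$ for every fixed $n$. Downloading all messages is then optimal up to a constant factor, even without privacy. The converse covers nonlinear protocols and arbitrarily long messages. For arbitrary linear codes over fields of characteristic at least $n$, we show that a linear-algebraic condition on the generator matrix is necessary and sufficient for nonvanishing capacity. A binary $[36,6]$ code shows that necessity can fail in small characteristic.
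\end{abstract}

\section{Introduction}

Private information retrieval (PIR) lets a user fetch one of $f$ stored messages while hiding its index from every database \cite{CGKS}. For a distributed storage system (DSS) based on an $[n,k]$ maximum distance separable (MDS) code, the best download rate is known and tends to $1-k/n$ as $f$ grows \cite{BU}. Private computation replaces the requested message by a function of the messages \cite{SJ}. Obead, Lin, Rosnes, and Kliewer \cite{OLRK} proved that linear functions can be computed privately at the PIR rate, for a class of linear codes that includes the MDS codes. They also studied private polynomial computation (PPC), in which the function is a polynomial of degree at most $g$.

For $g\ge2$, most work has concerned constructions. Karpuk \cite{K} treated systematic encoding. Raviv and Karpuk \cite{RK} treated Reed--Solomon (RS) codes with the Lagrange encoding of \cite{Yu}, where the message symbols are values of the encoding polynomial. The two PPC schemes in \cite{OLRK} also use Lagrange encoding, and Zhu \emph{et al.} \cite{Zhu} obtained the rate $1-(g(k-1)+1)/n$ by varying its interpolation points from row to row. In the other direction, the outer bound \cite[Thm.~2]{OLRK} depends on the storage only through $k/n$, and for $k<n$ it does not vanish as $f\to\infty$. Blackwell and Wootters \cite{BW} gave a bandwidth lower bound for a different quadratic task, namely multiplying the two coefficients of a single RS codeword of dimension two.

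All of the above schemes prescribe the generator matrix as well as the code. For linear functions this would make no difference, since a change of generator matrix can be undone after the computation. It is therefore natural to ask whether Lagrange encoding is only a convenience. More generally, \emph{which generator matrices allow PPC at a rate that does not vanish with the number of messages?} We are not aware of earlier work on this question. Our results are listed below. They assume exact recovery, a fixed $g\ge2$, and that all polynomials of degree at most $g$ are candidates. The implied constants depend on the field, the encoder, and $g$.

\begin{itemize}
\item For RS codes over every finite field, the capacity is bounded away from zero exactly when $n\ge g(k-1)+2$ and the encoder is a generalized Lagrange encoder (Theorem~\ref{thm:rs}). For any encoder not of this form it is $\Theta(1/f)$, which is the order of the trivial scheme. This includes the usual Vandermonde encoder for $k\ge3$. Two generator matrices of the same code can thus have capacities that differ by a factor of order $f$.

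\item The reason is a condition that applies to every linear code over every finite field. If four codewords satisfy $c_1\star c_2=c_3\star c_4$ and their message vectors do not, then the download grows linearly with $f$, with or without privacy (Theorem~\ref{thm:identity}). For binary Reed--Muller codes, this makes systematic encoding necessary for nonvanishing capacity (Corollary~\ref{cor:rm}).

\item For all linear codes in characteristic at least $n$, we characterize the encoders of nonvanishing capacity through the tensor powers of their columns (Theorem~\ref{thm:large}). The characterization fails over $\F_2$ (Proposition~\ref{prop:binary}).
\end{itemize}

The proofs are related to the true complexity problem of Gowers and Wolf \cite{GW}. Hatami and Lovett \cite{HL} solved its asymmetric form qualitatively over fixed, sufficiently large prime fields. Manners \cite{M} obtained polynomial bounds for the symmetric form and conjectured them for the asymmetric one. His test case \cite[Ex.~1.1.9]{M} is, in our terms, an $[8,3]$ RS code with a non-Lagrange message symbol. We need polynomial bounds because the message length is unrestricted. The recent inverse theorems for Gowers norms in \cite{GP} (polynomial, order four) and \cite{Mil} (quasipolynomial, large characteristic) therefore do not suffice. We prove the required bounds directly, over a fixed field and for the polynomial phases that occur in PPC. We use the frequency argument of Gowers \cite{G}, the polynomial Freiman--Ruzsa theorem \cite{GGMT}, and the idea of lowering degrees through dual functions \cite{PP,M}. The further ingredient is a signed family of substitutions that cancels the top-degree part of every answer while preserving the difficulty of the desired function.

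Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:conv} turns correlation bounds into download bounds, and Section~\ref{sec:generic} develops a generic method for proving correlation bounds. Sections~\ref{sec:rs} and~\ref{sec:large} apply it to RS codes and to general linear codes, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$. The field $\F_q$ has characteristic $p$. We set $e(x)=\exp(2\pi\mathrm{i}x/p)$ for $x\in\F_p$ and $\chi(x)=e(\operatorname{Tr}x)$ for $x\in\F_q$. The unit vectors are $\mathbf e_i$, and $\star$ is the coordinatewise product. For a finite vector space $V$, $V^*$ is the space of $\F_p$-linear maps $V\to\F_p$. Averages $\E$ over finite sets are uniform, and entropies $\HH$ are in $q$-ary units. A complex function is \emph{bounded} if its modulus is at most $1$.

\subsection{Problem Statement and System Model}

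We use the model of \cite{OLRK} with the full candidate set. An \emph{encoder} is a $k\times n$ generator matrix $\G$ over $\F_q$, with columns $\col_1,\dots,\col_n$. The $f$ messages are independent uniform $\beta\times k$ matrices. Let $W_{t,i}\in\F_q^f$ collect their $(t,i)$ entries. Database $j$ stores $C_j=(C_{t,j})_{t\in[\beta]}$, where
\[
C_{t,j}=\sum_{i=1}^k\G_{i,j}W_{t,i}.
\]
The candidates are all nonzero functions $\phi\colon\F_q^f\to\F_q$ given by polynomials of degree at most $g$ without constant term. Throughout, $g\ge2$.

To compute $\phi$, the user draws queries $Q_1,\dots,Q_n$ independently of the messages. Database $j$ returns an answer $A_j$, which is an arbitrary fixed function of $(Q_j,C_j)$. There are two requirements.
\begin{itemize}
\item \emph{Privacy:} for each $j$, the distribution of $Q_j$ does not depend on $\phi$.
\item \emph{Recovery:} the queries and answers determine $\phi(W_{t,i})$ for all $t$ and $i$.
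\end{itemize}

\begin{definition}
The download cost is $\DD=\max_\phi\sum_j\HH(A_j\mid Q_j)$. The rate is $\beta k\HH_{\min}/\DD$, where $\HH_{\min}=\min_\phi\HH(\phi(W_{1,1}))$. The capacity $\CC$ is the supremum of the rates over all $\beta$ and all protocols.
\end{definition}

Our lower bounds on $\DD$ also bound $\sum_j\HH(A_j)$ and the number of downloaded symbols, and our schemes have fixed-length answers. The choice among these measures therefore does not affect the results.

A nonzero function of degree at most $g$ is nonzero on at least a $2^{-g}$ fraction of its domain, by the minimum distance of Reed--Muller codes. Hence $-\log_q(1-2^{-g})\le\HH_{\min}\le1$. Downloading all messages gives $\CC\ge\HH_{\min}/f$. Asymptotic notation refers to $f\to\infty$, with constants that depend only on $q$, $\G$, and $g$.

\subsection{Background}

We recall some facts about Gowers norms; see \cite[Ch.~11]{TV}. For $F\colon V\to\mathbb C$ and $h\in V^s$, let
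\[
F^\circ_h(z)=\prod_{\omega\in\{0,1\}^s\setminus\{0\}}\mathcal C^{|\omega|}F(z+\omega\cdot h),
\qquad \Delta_hF=F\,F_h^\circ,
\]
where $\mathcal C$ is complex conjugation. Then $\Delta_h=\Delta_{h_1}\cdots\Delta_{h_s}$, the factors commute, and $\|F\|_{U^s}^{2^s}=\E_{z,h}\Delta_hF(z)$. If each $b_a$ is a bounded function of $(x_1,\dots,x_s)$ that does not depend on $x_a$, then $s$ applications of the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:box}
\Bigl|\E_{x_1,\dots,x_s}F(x_1+\dots+x_s)\prod_{a=1}^sb_a\Bigr|\le\|F\|_{U^s}.
\end{equation}
Let $\mathcal D_s$ be the class of bounded functions $F$ such that $|\E_zF(z)K(z)|\le\|K\|_{U^s}$ for all $K$. Informally, these functions have degree less than $s$. For bounded $K$, the \emph{dual function} $\E_{h\in V^s}K_h^\circ$ lies in $\mathcal D_s$, by the Gowers--Cauchy--Schwarz inequality.

Our hard candidate is the generalized inner product of degree $d\ge2$,
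\[
\phi_N(x)=\sum_{\nu=1}^Nx^1_\nu\cdots x^d_\nu,\qquad x=(x^1,\dots,x^d)\in(\F_q^N)^d.
\]
There is $\rho<1$, depending only on $q$ and $d$, such that
\begin{equation}\label{eq:gip}
\|\chi(\lambda\phi_N+P_0)\|_{U^d}=\rho^N\qquad\text{if }\lambda\ne0\text{ and }\deg P_0<d.
\end{equation}
Indeed, $d$-fold differencing removes $P_0$, the norm is multiplicative over the $N$ monomials, and the $d$-fold difference of one monomial takes every value in $\F_q$. Unused variables do not affect \eqref{eq:gip}.

\subsection{Compatible Encoders}

\begin{definition}
A set $\J\subseteq[n]$ \emph{determines} the symbol $i\in[k]$ \emph{in degree} $d$ if $\mathbf e_i^{\otimes d}$ lies in the $\F_q$-span of $\{\col_j^{\otimes d}:j\in\J\}$. Equivalently, there are $\lambda_j\in\F_q$ with
\begin{equation}\label{eq:det}
\prod_{a=1}^dv^a_i=\sum_{j\in\J}\lambda_j\prod_{a=1}^d(v^a\cdot\col_j)\qquad\text{for all }v^1,\dots,v^d\in\F_q^k.
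\end{equation}
The encoder is \emph{$g$-compatible} if $[n]$ determines every symbol in degree $g$. It is \emph{robustly $g$-compatible} if every set of $n-1$ databases does.
\end{definition}

The following sufficient condition uses the masking idea of \cite{CGKS,K,RK}. We make no attempt to optimize the rate.

\begin{proposition}\label{prop:ach}
Over any finite field, a robustly $g$-compatible encoder has $\CC=\Theta(1)$.
\end{proposition}
\begin{IEEEproof}
Write $\phi$ as a sum of homogeneous parts, and let $\varphi$ be its part of degree $d\in[g]$. Setting $g-d$ of the vectors in \eqref{eq:det} to $\mathbf e_i$ shows that the encoder is robustly $d$-compatible. Applying \eqref{eq:det} to each monomial gives $\varphi(W_{t,i})=\sum_j\lambda_j\varphi(C_{t,j})$.

If $\lambda_j\ne0$, compare this representation of $\mathbf e_i^{\otimes d}$ with one that avoids $j$. It follows that $\col_j^{\otimes d}$ is a combination of the tensor powers of the other columns. For every such $j$, the user draws a fresh uniform form $\vartheta$ of degree $d$, sends $\vartheta+\varphi$ to database $j$, and sends $\vartheta$ to all others. Each database evaluates its form on every stored row. The other answers determine $\vartheta(C_{t,j})$, so the user obtains $\varphi(C_{t,j})$.

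Every database sees independent uniform forms, and $\DD\le gn^2\beta$. Conversely, recovery of a single message forces $\DD\ge\beta k$.
\end{IEEEproof}

\begin{example}\label{ex:vand}
Consider the Vandermonde encoder of an $[n,3]$ RS code, with $\col_j=(1,\alpha_j,\alpha_j^2)$. Its rows satisfy $c_1\star c_3=c_2\star c_2$. For $i=d=2$, the right side of \eqref{eq:det} is thus the same at $(\mathbf e_1,\mathbf e_3)$ and at $(\mathbf e_2,\mathbf e_2)$, while the left side is not. The encoder is not $2$-compatible. This alone excludes only linear interpolation of the evaluations. The databases may return other functions, and Proposition~\ref{prop:binary} shows that for some codes this helps.
\end{example}

\section{Converse Bound}\label{sec:conv}

Let $V=(\F_q^N)^d$. For $w\in V^k$, put $L_jw=\sum_i\G_{i,j}w_i$, and define
\begin{equation}\label{eq:delta}
\delta_N(i,\J)=\max_{F_j\text{ bounded}}\Bigl|\E_{w\in V^k}\,\chi(\phi_N(w_i))\prod_{j\in\J}F_j(L_jw)\Bigr|.
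\end{equation}

\begin{definition}
The set $\J$ is \emph{blind} to $i$ in degree $d$ if there is $c>0$ such that $\delta_N(i,\J)\le q^{-cN}$ for all $N$.
\end{definition}

Taking products over independent blocks shows that $\delta_{MN}\ge\delta_N^M$. To prove blindness, it is therefore enough to prove exponential decay up to a constant factor.

\subsection{General Converse}

\begin{theorem}\label{thm:conv}
Let $2\le d\le g$ and $i\in[k]$.
\begin{enumerate}
\item If $[n]$ is blind to $i$ in degree $d$ with constant $c$, then every protocol that satisfies recovery, private or not, has $\DD\ge c\beta\lfloor f/d\rfloor$. Hence $\CC=\Theta(1/f)$.
\item If $[n]\setminus\{j_0\}$ is blind to $i$ in degree $d$ for some $j_0$, then $\CC=O(f^{-1/2})$.
\end{enumerate}
\end{theorem}

The first part is the discrepancy method \cite{BNS}. The second treats the answer of database $j_0$ as the ``help'' of \cite{BHK}.

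\begin{IEEEproof}
Let $\J$ be the blind set. A \emph{cell} is an event of the form $\bigcap_{j\in\J}\{C_j\in\mathcal S_j\}$. For $MNd\le f$, take $M$ copies $\phi^{(1)},\dots,\phi^{(M)}$ of $\phi_N$ on disjoint sets of messages. Put $m=M\beta$ and
\[
Z=\bigl(\phi^{(v)}(W_{t,i})\bigr)_{v\in[M],\,t\in[\beta]}\in\F_q^m.
\]
If $a\in\F_q^m$ has Hamming weight $b$, then $a\cdot Z$ is a sum of $bN$ monomials in disjoint variables, with nonzero coefficients. Condition on the message rows that do not occur in it, and absorb each coefficient by rescaling one message row. By \eqref{eq:delta}, every cell $\mathcal E$ satisfies
\begin{equation}\label{eq:cell}
\bigl|\E\,1_{\mathcal E}\,\chi(a\cdot Z)\bigr|\le q^{-cbN}.
\end{equation}

For part 1), take $M=1$ and $N=\lfloor f/d\rfloor$. Given the queries for $\phi^{(1)}$, each value of the answers defines a cell on which $Z$ is constant. By \eqref{eq:cell} with $a=(1,\dots,1)$, this cell has probability at most $q^{-c\beta N}$. Thus $\DD\ge c\beta N$.

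For part 2), take $M=N=\lfloor\sqrt{f/d}\rfloor$. By privacy, we may draw one query $Q_{j_0}$ and complete it, for each $v$, to a query tuple with the distribution used for $\phi^{(v)}$. Let $\mathcal Q$ denote all these queries, and let $B$ denote all resulting answers from $\J$. Then
\[
\HH(B\mid\mathcal Q)\le M\DD,\qquad
\HH(Z\mid B,\mathcal Q)\le\HH(A_{j_0}\mid Q_{j_0})\le\DD.
\]
Choose $\epsilon>0$, depending only on $q$, so that at most $q^{m/2}$ vectors in $\F_q^m$ have weight at most $\epsilon m$. Let $f$ be large enough that $c\epsilon N\ge1$, and suppose that $\DD\le c\epsilon\beta N/4$.

By Markov's inequality, with probability at least $1/2$ the pair $(B,\mathcal Q)$ defines a cell of probability at least $q^{-c\epsilon mN/2}$. Conditioned on such a cell, \eqref{eq:cell} bounds each Fourier coefficient of $Z$ of weight above $\epsilon m$ by $q^{-m/2}$. By Parseval's identity, the conditional collision probability of $Z$ is at most $q^{-m}(q^{m/2}+1)$. Its conditional entropy is therefore at least $m/2-1$, and $\DD\ge(m-2)/4$.

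In all cases, $\DD\ge\frac\beta4\min\{c\epsilon N,M-2\}=\Omega(\beta\sqrt f)$.
\end{IEEEproof}

\subsection{Special Case: Few Databases}

For small sets, blindness follows from the standard argument of \cite{BNS,GT}.

\begin{lemma}\label{lem:few}
Let $v_1,\dots,v_d\in\F_q^k$ each have $i$-th entry $1$. If every $j\in\J$ has $v_a\cdot\col_j=0$ for some $a$, then $\J$ is blind to $i$ in degree $d$.
\end{lemma}
\begin{IEEEproof}
In \eqref{eq:delta}, replace $w$ by $w+\sum_av_a\otimes x_a$ and average over $x_a\in V$. For fixed $w$, each $F_j$ misses some $x_a$. Hence $\delta_N\le\rho^N$ by \eqref{eq:box} and \eqref{eq:gip}.
\end{IEEEproof}

For an MDS code, this covers at most $d(k-1)$ databases. Longer codes need the method of the next section.

\section{Generic Degree Reduction}\label{sec:generic}

For $\eta,\eta'\in[0,1]$, we write $\eta\preceq\eta'$ if $\eta'\ge(\eta/2)^C$ for a constant $C$ that is independent of the dimensions of the spaces involved. This relation is transitive. If $\eta_N\preceq\eta'_N$ and $\eta'_N$ decays exponentially in $N$, then so does $\eta_N$.

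\subsection{Systems and Reductions}

A \emph{system} $\Sigma$ of degree $d$ consists of a finite $\F_q$-vector space $U$, surjective linear maps $L_j\colon U\to V_j$, $j\in\J$, called \emph{nodes}, and a homogeneous polynomial $P$ of degree $d$ on $U$. For a polynomial $P_0$ of degree less than $d$ and bounded functions $F_j$, put
\[
\Lambda\bigl((F_j)_j\bigr)=\E_{w\in U}\,\chi\bigl(P(w)+P_0(w)\bigr)\prod_{j\in\J}F_j(L_jw).
\]
Let $\cor(\Sigma)$ be the maximum of $|\Lambda|$ over all $P_0$ and $F_j$. Let $\cor_s(\Sigma)$ be the maximum when all $F_j$ lie in $\mathcal D_s$. If everything except $F_j$ is fixed, then $\Lambda=\E_zF_j(z)K_j(z)$ for a bounded function $K_j$, which we call the \emph{kernel} at $j$.

\begin{lemma}\label{lem:start}
Suppose that $U=V^k$ and that the nodes are given by nonzero, pairwise nonproportional linear forms on $\F_q^k$. If $s\ge\max\{|\J|-1,d+1\}$, then $\cor(\Sigma)\preceq\cor_s(\Sigma)$.
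\end{lemma}
\begin{IEEEproof}
Fix $j$. Choose $v_1,\dots,v_s\in\F_q^k$ with $L_jv_a=1$, such that each other form vanishes at some $v_a$. Replace $w$ by $w+\sum_av_a\otimes x_a$. Each other node misses some $x_a$, and so does each monomial of $P+P_0$, because $s>d$. Thus $|\Lambda|\le\|F_j\|_{U^s}$ by \eqref{eq:box}.

If $|\Lambda|\ge\eta$, this inequality with $\overline{K_j}$ in place of $F_j$ gives $\eta^2\le\E|K_j|^2\le\|K_j\|_{U^s}$. Replacing $F_j$ by the dual function of $K_j$ then gives $\Lambda\ge\eta^{2^{s+1}}$. Do this for each node in turn.
\end{IEEEproof}

\begin{definition}\label{def:red}
Let $\Sigma=(U,(L_j),P)$ and $\Sigma'=(U',(L'_{j'}),P')$ be systems of degree $d$. A \emph{reduction of order $s$} from $\Sigma$ to $\Sigma'$ consists of $\F_q$-linear maps $T_r\colon U'\to U$ and signs $\epsilon_r\in\{\pm1\}$, $r\in[R]$, together with linear factorizations
\[
L_jT_r=\ell_{r,j}L'_{\pi(r,j)},\qquad \ell_{r,j}\colon V'_{\pi(r,j)}\to V_j,
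\]
such that $\sum_r\epsilon_rP\circ T_r=P'$ and
\begin{equation}\label{eq:cancel}
\sum_{r:\,\pi(r,j)=j'}\epsilon_r\,\ell_{r,j}^{\otimes s}=0\qquad\text{for all }j,j'.
\end{equation}
In \eqref{eq:cancel}, the tensor power of $\operatorname{Hom}(V'_{j'},V_j)$ is taken over the prime field $\F_p$.
\end{definition}

\begin{lemma}\label{lem:red}
If there is a reduction of order $s\ge2$ from $\Sigma$ to $\Sigma'$, then $\cor_{s+1}(\Sigma)\preceq\cor_s(\Sigma')$. The constant depends only on $p$, $s$, $R$, and the numbers of nodes.
\end{lemma}

\subsection{Proof of the Reduction Lemma}

We need two auxiliary lemmas, which are proved in the appendices. The first is a standard consequence of \cite{G,GGMT}.

\begin{lemma}\label{lem:affine}
Let $K$ be bounded on $V$, let $\mathcal S\subseteq V$, and let $\xi^h\in V^*$ for $h\in\mathcal S$. Suppose that
\[
\E_h1_{\mathcal S}(h)\bigl|\E_z\Delta_hK(z)\,e(\xi^h(z))\bigr|^2\ge\eta.
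\]
Then $h\mapsto\xi^h$ agrees with an $\F_p$-affine map at $\eta'|V|$ points of $\mathcal S$, where $\eta\preceq\eta'$ with a constant that depends only on $p$.
\end{lemma}

\begin{lemma}\label{lem:dec}
Let $(a_y)$ and $(b_x)$ be finite families of bounded functions on $V$, and put $M(y,x)=\E_za_y(z)b_x(z)$. If $\E_{y,x}|M(y,x)|\ge\eta$, then some bounded function $c$ satisfies $\E_x|\E_yc(y)M(y,x)|\ge\eta^6$.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:red}]
Put $m=s-1$. Fix $P_0$ and $F_j\in\mathcal D_{s+1}$ that attain $\eta=\cor_{s+1}(\Sigma)$, which we may assume to be positive. Call a quantity $\eta'$ \emph{large} if $\eta\preceq\eta'$.

\emph{1) Frequency Selection:} Consider a node $j$. Since $F_j\in\mathcal D_{s+1}$, the norm $\|K_j\|_{U^{s+1}}$ is large. By Parseval's identity,
\[
\|K_j\|_{U^{s+1}}^{2^{s+1}}=\E_{h\in V_j^m}\|\Delta_hK_j\|_{U^2}^4
\le\E_{h\in V_j^m}\max_{\xi\in V_j^*}\bigl|\E_z\Delta_hK_j(z)\,e(\xi(z))\bigr|^2.
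\]
Let $\xi_j^h$ be a maximizer. The set $\mathcal A_j$ on which the maximum is at least half of its mean has large density.

An \emph{$a$-fiber} of $V_j^m$ is obtained by fixing all coordinates except the $a$-th. For $a=1,\dots,m$ in turn, discard the $a$-fibers on which $\mathcal A_j$ has less than half of its overall density. On every other $a$-fiber, apply Lemma~\ref{lem:affine} and keep only the points of agreement. The density of $\mathcal A_j$ stays large. Afterwards, every fiber carries an affine map that agrees with $h\mapsto\xi_j^h$ on its intersection with $\mathcal A_j$.

Define the bounded functions
\[
\Psi_j^h(z)=e(\xi_j^h(z))\,(K_j)^\circ_h(z).
\]
Then $|\E_z\Psi_j^hK_j|$ is large for $h\in\mathcal A_j$. Replace $F_j$ by $\E_h1_{\mathcal A_j}(h)c(h)\Psi_j^h$, where the unimodular numbers $c(h)$ align the phases. The value $|\Lambda|$ stays large, and we proceed to the next node.

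When all nodes have been treated, put, for $h=(h_j)_{j\in\J}$,
\[
I^h(w)=\chi\bigl(P(w)+P_0(w)\bigr)\prod_j\Psi_j^{h_j}(L_jw),\qquad
\Omega(h)=|\E_wI^h(w)|\prod_j1_{\mathcal A_j}(h_j).
\]
By the triangle inequality, $\E_h\Omega(h)$ is large.

\emph{2) Independent Copies:} Let $h^1,\dots,h^R$ be independent copies of $h$. Each has $m|\J|$ coordinates $h^r_{j,a}\in V_j$. A \emph{mixture} takes each coordinate from one of the copies. By Jensen's inequality, applied one coordinate at a time, the product of $\Omega$ over all $R^{m|\J|}$ mixtures has mean at least $(\E\Omega)^{R^{m|\J|}}$.

Let $\mathcal G$ be the event that $(h^{r_1}_{j,1},\dots,h^{r_m}_{j,m})\in\mathcal A_j$ for all $j$ and all $r_1,\dots,r_m$. Since $0\le\Omega\le1$, it follows that
\[
\E\,1_{\mathcal G}\prod_r|\E_wI^{h^r}(w)|
\]
is large. Write $I^{[1]}=I$ and $I^{[-1]}=\overline I$. If $w_1,\dots,w_R\in U$ are independent and uniform, then so are the points $T_rw'+w_r$ for each $w'\in U'$. Therefore
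\[
\prod_r|\E_wI^{h^r}(w)|\le\E_{w_1,\dots,w_R}\Bigl|\E_{w'}\prod_rI^{h^r}(T_rw'+w_r)^{[\epsilon_r]}\Bigr|.
\]

Next write $h^r_j=\ell_{r,j}y_{\pi(r,j)}+\tau^r_j$. Here $y_{j'}\in(V'_{j'})^m$ and $\tau_j^r\in V_j^m$ are independent and uniform, and $\ell_{r,j}$ acts coordinatewise. This does not change the distribution of the copies. By averaging, we can fix all $w_r$ and $\tau^r_j$ so that
\begin{equation}\label{eq:large}
\E_{(y_{j'})}\,1_{\mathcal G}\,\bigl|\Lambda'\bigl((\Phi_{j'}^{y_{j'}})_{j'}\bigr)\bigr|
\end{equation}
is large, where
\[
\Phi_{j'}^{y}(z)=\prod_{(r,j):\,\pi(r,j)=j'}\Psi_j^{\ell_{r,j}y+\tau_j^r}(\ell_{r,j}z+L_jw_r)^{[\epsilon_r]}.
\]
The average $\Lambda'$ belongs to $\Sigma'$. Its polynomial $\sum_r\epsilon_r(P+P_0)(T_rw'+w_r)$ is $P'$ plus lower-degree terms, and does not depend on the $y_{j'}$.

\emph{3) Frequency Cancellation:} Fix $j$ and $j'$, omit these subscripts, and let $\mathcal R=\{r:\pi(r,j)=j'\}$. For $r_1,\dots,r_m\in\mathcal R$, let $\xi[r_1,\dots,r_m]$ be the frequency $\xi^h$ at the point with coordinates $h_a=\ell_{r_a}y_a+\tau^{r_a}_a$. For functions of $y$, let $\equiv$ denote equality on $\mathcal G$ up to a sum of functions that each ignore some coordinate $y_a$.

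Choose $\mathcal B\subseteq\mathcal R$ such that $(\ell_b)_{b\in\mathcal B}$ is a basis of the $\F_p$-span of the $\ell_r$, and write $\ell_r=\sum_bc_{r,b}\ell_b$. Changing the $a$-th index moves the point within an $a$-fiber that does not depend on $y_a$. If $x\mapsto Sx+\xi_0$ is the affine map of that fiber, then on $\mathcal G$
\[
\xi[\dots,r,\dots]-\sum_bc_{r,b}\,\xi[\dots,b,\dots]
=S\Bigl(\tau_a^r-\sum_bc_{r,b}\tau_a^b\Bigr)+\Bigl(1-\sum_bc_{r,b}\Bigr)\xi_0.
\]
The right side ignores $y_a$. Expanding all $m$ indices in this way gives
\[
\sum_{r\in\mathcal R}\epsilon_r\,\xi[r,\dots,r]\circ\ell_r
\equiv\sum_{b_0,\dots,b_m\in\mathcal B}\Bigl(\sum_{r\in\mathcal R}\epsilon_rc_{r,b_0}\cdots c_{r,b_m}\Bigr)\,\xi[b_1,\dots,b_m]\circ\ell_{b_0}=0,
\]
because the inner sums are the coordinates of the tensor in \eqref{eq:cancel}.

Now sum over $j$. On $\mathcal G$, the character of $z$ in $\Phi_{j'}^y$ has frequency $\sum_a\zeta_a$, where $\zeta_a$ depends only on $y_{-a}$, the coordinates other than $y_a$. Up to a unimodular factor independent of $z$, we may replace $e(\zeta_a(z))$ by $e(\zeta_a(z+y_a))$. Every kernel factor of $\Phi_{j'}^y$ is a function of $z+\omega\cdot y$ with $\omega\ne0$. It is thus a function of $(z+y_a,y_{-a})$ for any $a$ with $\omega_a=1$. Hence, on $\mathcal G$, $\Phi^y_{j'}$ is a unimodular multiple of a function
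\begin{equation}\label{eq:form}
\widetilde\Phi_{j'}^y(z)=\prod_{a=1}^mb_{j',a}(z+y_a,y_{-a})
\end{equation}
with fixed bounded $b_{j',a}$. Substituting this in \eqref{eq:large} and dropping $1_{\mathcal G}$, we find that $\E|\Lambda'((\widetilde\Phi_{j'}^{y_{j'}})_{j'})|$ is large.

\emph{4) Decoupling:} The variables $y_{j'}$ are independent. Apply Lemma~\ref{lem:dec} to one node at a time, with $a_y=\widetilde\Phi^y_{j'}$ and with $b_x$ the kernel at $j'$, indexed by the remaining variables. We obtain bounded functions $F'_{j'}=\E_yc_{j'}(y)\widetilde\Phi_{j'}^y$ for which $|\Lambda'((F'_{j'})_{j'})|$ is large.

It remains to show that $F'_{j'}\in\mathcal D_s$. In $\E_zF'_{j'}(z)K(z)$, substitute $x_a=-y_a$ for $a\le m$ and $x_s=z+\sum_ay_a$. Then $z=x_1+\dots+x_s$. The weight $c_{j'}$ ignores $x_s$, and the $a$-th factor of \eqref{eq:form} ignores $x_a$. The claim follows from \eqref{eq:box}.
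\end{IEEEproof}

\section{PPC From RS-Coded DSSs With Arbitrary Encoding}\label{sec:rs}

\subsection{Star-Product Identities}

We first prove a converse that places no restriction on the code or on the field.

\begin{theorem}\label{thm:identity}
Let $\G$ be an encoder over any finite field. Suppose that $a,a',b,b'\in\F_q^k$ satisfy
\[
(a\G)\star(b'\G)=(a'\G)\star(b\G),\qquad a\star b'\ne a'\star b.
\]
Then every protocol that satisfies recovery, private or not, has $\DD=\Omega(\beta f)$. Hence $\CC=\Theta(1/f)$.
\end{theorem}

\begin{IEEEproof}
Choose $i$ with $a_ib_i'\ne a_i'b_i$. By Theorem~\ref{thm:conv}, it suffices to show that $[n]$ is blind to $i$ in degree $2$.

We may assume that $q\ge3$. Indeed, if $q=2$, view $\G$ as a matrix over $\F_4$. The two elements of $\F_4\setminus\F_2$ form an orthonormal basis for the trace form. In this basis, $\delta_N$ over $\F_4$ equals $\delta_{2N}$ over $\F_2$, which is at least the square of the binary $\delta_N$.

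\emph{1) Restriction to a Line:} Let $u(z)=u_0+u_1z$ and $v(z)=v_0+v_1z$ have coefficients in $\F_q^N$, and put $x=(u_0,v_0)$ and $y=(u_1,v_1)$. We consider systems with nodes among
\[
L_\alpha=x+\alpha y=(u(\alpha),v(\alpha))\quad(\alpha\in\F_q),\qquad L_\infty=y,
\]
and with
\[
P=c_{00}\,u_0\cdot v_0+c_{01}\,u_0\cdot v_1+c_{10}\,u_1\cdot v_0+c_{11}\,u_1\cdot v_1.
\]
Call $c_{01}-c_{10}$ the \emph{skew} of $P$.

In \eqref{eq:delta}, translate the first block of $w$ by $a\otimes u_0+a'\otimes u_1$ and the second by $b\otimes v_0+b'\otimes v_1$. By averaging, fix $w$ so that the mean over $(x,y)$ has modulus at least $\delta_N$. By hypothesis, the pairs $(a\cdot\col_j,a'\cdot\col_j)$ and $(b\cdot\col_j,b'\cdot\col_j)$ are linearly dependent. They are thus multiples of a common vector $(1,\alpha)$ or $(0,1)$, so $F_j$ becomes a function of one of the above nodes. The quadratic part of the phase has skew $a_ib_i'-a_i'b_i\ne0$.

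\emph{2) Removal of Two Nodes:} Fix $\gamma\in\F_q\setminus\{0,1\}$. Let $I(x,y)$ be the integrand without the factor at the node $L_0=x$. By the Cauchy--Schwarz inequality,
\[
|\Lambda|^2\le\E_x|\E_yI(x,y)|^2=\E_h\E_{x,y}I(x,y)\overline{I(x,\gamma y+h)}.
\]
Fix $h$ so that the inner mean has modulus at least $|\Lambda|^2$. This mean involves only the nodes $\alpha\in\F_q^*\cup\{\infty\}$. Its quadratic part is $P(x,y)-P(x,\gamma y)$, so the skew is multiplied by $1-\gamma$. The same step with $x$ and $y$ exchanged removes the node $\infty$. Thus $\delta_N\preceq\cor(\Sigma)$ for a system $\Sigma$ with nodes $\alpha\in\F_q^*$ and nonzero skew.

\emph{3) A Reduction of Every Order:} For $\lambda,\mu\in\F_q^*$, define
\begin{align*}
T_\lambda^+&\colon(u(z),v(z))\mapsto\bigl(u(\lambda z),\,\lambda^{-1}v(\lambda z)\bigr),\\
T_\mu^-&\colon(u(z),v(z))\mapsto\bigl(u(\mu),\,z\mu^{-1}v(\mu)\bigr),
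\end{align*}
and give these maps the signs $+1$ and $-1$, respectively. For all $\alpha,\mu\in\F_q^*$,
\begin{equation}\label{eq:pair}
L_\alpha T^+_{\mu/\alpha}=L_\alpha T_\mu^-=\bigl(u(\mu),\,(\alpha/\mu)\,v(\mu)\bigr).
\end{equation}
This map factors through $L_\mu$. For each old node $\alpha$ and new node $\mu$, the sum in \eqref{eq:cancel} therefore consists of two equal terms with opposite signs. It vanishes for every $s$.

Since $q\ge3$, both $\lambda$ and $\lambda^{-1}$ sum to zero over $\F_q^*$. Also $q-1=-1$ in $\F_q$. Hence
\begin{align*}
\sum_\lambda P\circ T_\lambda^+&=-c_{01}\,u_0\cdot v_1-c_{10}\,u_1\cdot v_0,\\
\sum_\mu P\circ T_\mu^-&=c_{01}\sum_\mu\mu^{-1}u(\mu)\cdot v(\mu)=-c_{01}(u_0\cdot v_1+u_1\cdot v_0).
\end{align*}
The new polynomial is $P'=(c_{01}-c_{10})\,u_1\cdot v_0$, whose skew is again nonzero. The reduction can thus be repeated.

\emph{4) Iteration:} Lemma~\ref{lem:start} gives $\cor(\Sigma)\preceq\cor_q(\Sigma)$. Apply Lemma~\ref{lem:red} for $s=q-1,\dots,3$, an empty range if $q=3$. This gives $\delta_N\preceq\cor_3(\Sigma_1)$, where $\Sigma_1$ has the same nodes and nonzero skew.

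Use the same maps once more with $s=2$, but let the new system $\Sigma_2$ have the identity as its only node. The pairing \eqref{eq:pair} still gives \eqref{eq:cancel}. The polynomial of $\Sigma_2$ is a nonzero multiple of $u_1\cdot v_0$. By the definition of $\mathcal D_2$ and by \eqref{eq:gip},
\[
\delta_N\preceq\cor_2(\Sigma_2)\le\rho^N.
\]
All constants depend only on $q$, which proves blindness.
\end{IEEEproof}

\subsection{Classification of RS Encoders}

An encoder of the RS code with distinct evaluation points $\alpha_1,\dots,\alpha_n\in\F_q$ maps $w\in\F_q^k$ to $(\psi_w(\alpha_j))_j$. Here $w\mapsto\psi_w$ is a linear bijection onto the polynomials of degree less than $k$. Let $\psi(\infty)$ denote the coefficient of $z^{k-1}$ in $\psi$.

\begin{definition}
The encoder is a \emph{generalized Lagrange encoder} if, for each $i$, there are $\gamma_i\in\F_q\cup\{\infty\}$ and $c_i\in\F_q^*$ such that $w_i=c_i\psi_w(\gamma_i)$ for all $w$.
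\end{definition}

The Lagrange encoders of \cite{OLRK,RK}, including the systematic ones, have $c_i=1$ and finite $\gamma_i$. For these, the last case of the following theorem is known.

\begin{theorem}\label{thm:rs}
Consider any encoder of an $[n,k]$ RS code over any finite field, and let $g\ge2$.
\begin{enumerate}
\item If it is not a generalized Lagrange encoder, then $\CC=\Theta(1/f)$. Moreover, $\DD=\Omega(\beta f)$ holds without privacy.
\item If it is a generalized Lagrange encoder and $n\le g(k-1)+1$, then $\CC=O(f^{-1/2})$.
\item If it is a generalized Lagrange encoder and $n\ge g(k-1)+2$, then $\CC=\Theta(1)$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
For part 1), suppose that Theorem~\ref{thm:identity} does not apply. Fix $i$, and let $m_a$ be the $i$-th message symbol of the polynomial $z^a$. The $m_a$ are not all zero. The identities $z^az^{b+1}=z^{a+1}z^b$ force
\[
m_am_{b+1}=m_{a+1}m_b,\qquad 0\le a,b\le k-2.
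\]
If $m_0\ne0$, the case $a=0$ shows that $m_b=m_0\gamma^b$ for some $\gamma\in\F_q$. Then $w_i=m_0\psi_w(\gamma)$. If $m_0=0$, let $b$ be the least index with $m_b\ne0$. If $b\le k-2$, the case $a=b-1$ gives $m_b^2=0$, which is impossible. So $b=k-1$ and $w_i=m_{k-1}\psi_w(\infty)$. The encoder is therefore a generalized Lagrange encoder.

For part 2), delete one database so that none of the remaining evaluation points equals $\gamma_1$. Split these points into $g$ sets of size at most $k-1$. For each set, some polynomial of degree less than $k$ vanishes on it but not at $\gamma_1$. After scaling, the message vectors of these polynomials satisfy the hypothesis of Lemma~\ref{lem:few} with $i=1$. Now apply Theorem~\ref{thm:conv}.

For part 3), a product of $g$ encoding polynomials has degree at most $g(k-1)\le n-2$. Any $n-1$ evaluations determine it linearly, and hence determine its finite values and its coefficient of $z^{g(k-1)}$. The encoder is robustly $g$-compatible, and Proposition~\ref{prop:ach} applies.
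\end{IEEEproof}

In Example~\ref{ex:vand} with $g=2$ and any $n\ge6$, the Vandermonde encoder has capacity $\Theta(1/f)$. A systematic encoder of the same code has capacity $\Theta(1)$.

\subsection{Extension to Binary Reed--Muller Codes}

\begin{corollary}\label{cor:rm}
Consider an encoder of the binary Reed--Muller code of order $r\ge1$ in $m$ variables. Unless every message symbol is itself a code symbol, $\CC=\Theta(1/f)$. If every message symbol is a code symbol and $gr<m$, then $\CC=\Theta(1)$.
\end{corollary}
\begin{IEEEproof}
Suppose that Theorem~\ref{thm:identity} does not apply. Let $\mu_S$ be a fixed message symbol of the monomial $z_S=\prod_{a\in S}z_a$, $|S|\le r$. Since $z_Sz_S=1\cdot z_S$ and some $\mu_S$ is nonzero, $\mu_\emptyset=1$. The identities $z_az_{S\setminus\{a\}}=1\cdot z_S$ then give $\mu_S=\prod_{a\in S}\mu_{\{a\}}$. The symbol is thus the evaluation at a point of $\F_2^m$.

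If $gr<m$, every product of $g$ codewords has even weight. A systematic encoder is then robustly $g$-compatible.
\end{IEEEproof}

\section{PPC From General Linearly Coded DSSs}\label{sec:large}

\subsection{Large Characteristic}

In large characteristic, the sufficient condition of Proposition~\ref{prop:ach} is also necessary.

\begin{theorem}\label{thm:large}
Consider any encoder of an $[n,k]$ linear code over a finite field of characteristic $p\ge n$, and let $g\ge2$.
\begin{enumerate}
\item If it is not $g$-compatible, then $\CC=\Theta(1/f)$. Moreover, $\DD=\Omega(\beta f)$ holds without privacy.
\item If it is $g$-compatible but not robustly so, then $\CC=O(f^{-1/2})$.
\item If it is robustly $g$-compatible, then $\CC=\Theta(1)$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
By Theorem~\ref{thm:conv} and Proposition~\ref{prop:ach}, it suffices to show that a set $\J$ that does not determine $i$ in degree $g$ is blind to $i$ in degree $g$. Discard zero columns and merge proportional ones. No remaining column is proportional to $\mathbf e_i$. If $|\J|\le g$, Lemma~\ref{lem:few} applies. We may thus assume that $g<|\J|\le p$.

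For $\lambda\ne0$, let $\Sigma_\lambda$ be the system of \eqref{eq:delta} with $P=\lambda\phi_N(w_i)$. By Lemma~\ref{lem:start}, $\delta_N\preceq\cor_p(\Sigma_1)$.

Let $\gamma$ generate $\F_p^*$, and let $g<s<p$. Take the map $w\mapsto\gamma w$ with sign $+1$, and $t$ copies of the identity with sign $-1$, where $t\in[p-1]$ represents $\gamma^s$. This is a reduction of order $s$ from $\Sigma_\lambda$ to $\Sigma_{(\gamma^g-\gamma^s)\lambda}$, and $\gamma^g\ne\gamma^s$. Repeated use of Lemma~\ref{lem:red} gives $\delta_N\preceq\cor_{g+1}(\Sigma_\lambda)$ for some $\lambda\ne0$.

We claim that there is a function $c\colon\F_q^k\to\F_p$ with
\begin{equation}\label{eq:measure}
\sum_vc(v)(v\cdot\col_j)^{\otimes g}=0\quad(j\in\J),\qquad\sum_vc(v)v_i^g\ne0,
\end{equation}
where the tensor powers of elements of $\F_q$ are taken over $\F_p$. Otherwise, the last sum is an $\F_p$-linear function of the first sums. Taking $c$ to be the indicator of a point then gives
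\[
v_i^g=\sum_jR_j(v\cdot\col_j)
\]
for fixed functions $R_j\colon\F_q\to\F_q$ with $R_j(0)=0$. Replace $v$ by $\mu v$, multiply by $-\mu^{-g}$, and sum over $\mu\in\F_q^*$. This yields $v_i^g=\sum_j\lambda_j(v\cdot\col_j)^g$, with $\lambda_j=-\sum_\mu\mu^{-g}R_j(\mu)$. Since $g<p$, polarization gives \eqref{eq:det}, a contradiction.

Finally, for each $v$ take $c(v)$ copies of the map $x\mapsto v\otimes x$ from $V$ to $V^k$, all with sign $+1$. By \eqref{eq:measure}, they form a reduction of order $g$ to a system $\Sigma'$ on $V$. Its only node is the identity, and its polynomial is a nonzero multiple of $\phi_N$. Hence $\delta_N\preceq\cor_g(\Sigma')\le\rho^N$.
\end{IEEEproof}

\subsection{A Binary Exception}

The assumption on the characteristic cannot be dropped. The following scheme has the databases count monomials modulo $4$, so its answers are nonclassical polynomials in the sense of \cite{TZ}.

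\begin{proposition}\label{prop:binary}
There is a systematic encoder of a binary $[36,6]$ code that is not robustly $2$-compatible and has $\CC=\Theta(1)$ for $g=2$.
\end{proposition}

\begin{IEEEproof}
Let $\theta(x)=x_1x_2+x_3x_4+x_5x_6$ on $\F_2^6$, and let $\mathcal Z$ be the set of its $35$ nonzero zeros. The codewords are $(u\cdot x)_{x\in\mathcal Z\cup\{\mathbf 1\}}$ for $u\in\F_2^6$, where $\mathbf 1$ is the all-ones vector. The systematic positions are $\mathbf e_1,\dots,\mathbf e_5,\mathbf 1$. The values of $\theta$ form a sum of three products of codewords, which vanishes on $\mathcal Z$ but not at $\mathbf 1$. So $\mathcal Z$ does not determine the last symbol in degree $2$.

We have $\sum_x(-1)^{\theta(x)+u\cdot x}=8(-1)^{\theta(u)}$. For $u\ne0$, the codeword therefore has weight $18-2(-1)^{\theta(u)}$ on $\mathcal Z$. For every $u$, this weight is congruent to $4\theta(u)$ modulo $8$. Consequently, the number of $x\in\mathcal Z$ with $u\cdot x=v\cdot x=1$ is congruent to $2B(u,v)$ modulo $4$, where $B(u,v)=\theta(u+v)+\theta(u)+\theta(v)$.

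Let $\mathcal Z_0\subset\mathcal Z$ consist of the six unit vectors and of $111100$, $110011$, and $001111$. Comparing coefficients over $\F_2$ gives
\[
(u\cdot\mathbf 1)(v\cdot\mathbf 1)=B(u,v)+\sum_{x\in\mathcal Z_0}(u\cdot x)(v\cdot x).
\]
Put $c_x=3$ on $\mathcal Z_0$ and $c_x=1$ elsewhere on $\mathcal Z$. Reading bits as the integers $0$ and $1$, we obtain
\begin{equation}\label{eq:mod4}
\sum_{x\in\mathcal Z}c_x(u\cdot x)(v\cdot x)\equiv2(u\cdot\mathbf 1)(v\cdot\mathbf 1)\pmod4.
\end{equation}

Every binary candidate is a quadratic form, since $z^2=z$. For a quadratic form $\vartheta$, let $\tilde\vartheta(z)\in\mathbb Z/4\mathbb Z$ count its monomials that equal $1$ at $z$. By \eqref{eq:mod4},
\[
\sum_{x\in\mathcal Z}c_x\tilde\vartheta(C_{t,x})\equiv2\vartheta(C_{t,\mathbf 1})\pmod4.
\]
Modulo $2$, this also gives $\sum_{x\in\mathcal Z}\vartheta(C_{t,x})=0$. The value of $\vartheta$ at any database is thus determined by the counts at the other databases. For each of the six systematic databases, run the masking scheme of Proposition~\ref{prop:ach} with these counts as answers. The protocol is private and downloads $6\cdot36\cdot2\beta$ bits.
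\end{IEEEproof}

Deleting the database $\mathbf 1$ leaves an encoder that violates an identity with three products. By \eqref{eq:mod4}, quadratic polynomials can still be computed from it nonprivately with $70\beta$ bits. The download bound of Theorem~\ref{thm:identity} therefore does not extend from identities with two products to identities with three.

\section{Conclusion}\label{sec:concl}

For polynomials of degree at least two, the PPC capacity depends on the generator matrix and not only on the code. For RS codes over every finite field, generalized Lagrange encoding is necessary for a nonvanishing rate, and with any other encoder the trivial scheme has optimal order. In characteristic at least $n$, robust compatibility decides whether the capacity vanishes for every linear code.

Three points remain open. The constants in our converse bounds are very small and depend on $q$. In the middle cases of Theorems~\ref{thm:rs} and~\ref{thm:large}, we place the capacity only between the orders $1/f$ and $f^{-1/2}$. Finally, we do not classify general linear encoders in small characteristic, where Proposition~\ref{prop:binary} shows that robust compatibility is not the right criterion.

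\appendices

\section{Proof of Lemma~\ref{lem:affine}}

We use two known results for a finite subset $\Gamma$ of an $\F_p$-vector space.
\begin{itemize}
\item \emph{Balog--Szemer\'edi--Gowers theorem} \cite[Sec.~2.5]{TV}: if $a+b=c+d$ has at least $|\Gamma|^3/M$ solutions in $\Gamma$, then some $\Gamma'\subseteq\Gamma$ satisfies $|\Gamma'|\ge(2M)^{-O(1)}|\Gamma|$ and $|\Gamma'+\Gamma'|\le(2M)^{O(1)}|\Gamma'|$.
\item \emph{Polynomial Freiman--Ruzsa theorem} \cite[Thm.~1.1]{GGMT}: if $|\Gamma+\Gamma|\le M|\Gamma|$, then $\Gamma$ is covered by $(2M)^{O(p^3)}$ cosets of a subgroup of size at most $|\Gamma|$.
\end{itemize}

For $u\in V$, put $G_u(h)=1_{\mathcal S}(h)e(\xi^h(u))$. Expanding the square in the hypothesis gives
\[
\eta\le\E_u\E_{z,h}\,G_u(h)\,\Delta_hK(z+u)\overline{\Delta_hK(z)}.
\]
For fixed $u$, the last two factors together are a bounded function of $z$ times a bounded function of $z+h$. By \eqref{eq:box} with $x_1=-z$ and $x_2=z+h$, and by Jensen's inequality, $\eta^4\le\E_u\|G_u\|_{U^2}^4$. The right side is $|V|^{-3}$ times the number of solutions of $a+b=c+d$ in the graph $\Gamma=\{(h,\xi^h):h\in\mathcal S\}$.

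Since $\eta|V|\le|\Gamma|\le|V|$, the two theorems give an affine subspace of $V\times V^*$ of size at most $|V|$ that contains $\eta_1|V|$ points of $\Gamma$, where $\eta\preceq\eta_1$. Its projection to $V$ has at least $\eta_1|V|$ points, so its fibers have size at most $1/\eta_1$. It is therefore covered by at most $1/\eta_1$ graphs of affine maps. One of these contains at least $\eta_1^2|V|$ points of $\Gamma$.

\section{Proof of Lemma~\ref{lem:dec}}

Regard $M$ as the kernel of an operator between $L^2$ spaces of uniform probability measures, and let $\sigma_1,\sigma_2,\dots$ be its singular values. The operator is a product of two operators of Hilbert--Schmidt norm at most $1$, so $\sum_l\sigma_l\le1$. By H\"older's inequality,
\[
\eta^2\le\E|M|^2=\sum_l\sigma_l^2\le\Bigl(\sum_l\sigma_l\Bigr)^{2/3}\Bigl(\sum_l\sigma_l^4\Bigr)^{1/3}.
\]
It follows that
\[
\eta^6\le\sum_l\sigma_l^4=\E_{x,x'}\bigl|\E_yM(y,x)\overline{M(y,x')}\bigr|^2.
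\]
Fix $x'$ for which the mean over $x$ is at least $\eta^6$, and put $c(y)=\overline{M(y,x')}$. The inner mean has modulus at most $1$, so removing the square preserves the lower bound.

\end{document}
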